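# Uniform Inference on Persistence in Softplus INGARCH Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Zhu (2026) showed that a softplus INGARCH model can be stationary at a unit root, and that the Wald statistic is asymptotically normal there if the mean is finite. We find the limit of this statistic along all parameter sequences at or below the unit root, with an intercept of either sign. This covers infinite-mean, nonstationary and local-to-unity models, and the transitions between them. The non-Gaussian limits form a two-parameter family built from Bessel processes. We prove that every limit has a density at most twice the standard normal density. Doubling the usual $p$-value therefore gives tests and confidence intervals that are uniformly valid across all these regimes, and the factor two cannot be lowered. At a stationary unit root with tail index $\kappa<1$, the asymptotic size of the usual one-sided test is exactly $2/(1+\kappa)$ times its nominal level. We also give a unit-root test whose asymptotic size is uniformly exact for intercepts of either sign.

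## 1 Introduction

In the softplus INGARCH$(1,1)$ model of Weiß, Zhu and Hoshiyar (2022), the count $X_t$ has conditional mean

$$
M_t=s_c(\omega+\alpha X_{t-1}+\beta M_{t-1}),\qquad s_c(x)=c\log(1+e^{x/c}). \tag{1}
$$

Persistence is measured by $\phi=\alpha+\beta$. Suppose the conditional variance is $\sigma^2M_t$, and put $\kappa=-2\omega/(\alpha^2\sigma^2)$. Lu and Zhu (2026) proved that the unit root $\phi=1$ is stationary exactly when $\kappa>0$, and that $\kappa$ is then the tail index. They also proved that the Poisson quasi-maximum likelihood estimator (QMLE) is asymptotically normal at each fixed parameter with $\phi<1$, or with $\phi=1$ and $\kappa>1$.

These results justify normal inference once the process is known to be stationary with finite mean. That knowledge is lacking precisely when persistence is in question. In the crime panel of Lu and Zhu, 61.8% of the screened series have an estimate of $\phi$ within $0.02$ of one. In both series that they examine in detail, the sign of the fitted intercept changes with the softplus scale. Can one make inference on $\phi$ without knowing the regime?

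The obstacle is the number of regimes. At $\phi=1$, the rate of the QMLE moves from $\sqrt n$ to $n$ as the intercept varies. Each rate has its own local-to-unity neighborhood, indexed by a parameter that cannot be estimated consistently. Even for linear affine models, Anne et al. (2026) identify this nuisance parameter as a main barrier to inference near a unit root.

We show that the regime need not be known. Let $T_n(\phi)$ be the usual Wald statistic at the true value, and let $\Phi$ be the standard normal distribution function. For every closed set $E\subset\mathbb R$,

$$
\limsup_{n\to\infty}\ \sup\ \Pr\{T_n(\phi)\in E\}\ \le\ 2\int_E d\Phi . \tag{2}
$$

The supremum is over a compact parameter set with $\alpha>0$, $|\beta|<1$ and $0<\phi\le1$, with no restriction on the sign of $\omega$. Thus replacing $1.96$ by $2.242$ gives a uniformly valid 95% confidence interval. The constant two is attained at $\phi=1$, $\omega=0$.

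There are two parts to the proof. First, we measure time by accumulated conditional variance. On this clock, all the non-Gaussian regimes are described by one Bessel process with drift, and the statistic becomes a normalized, stopped Brownian motion. Second, we bound the density of this variable by a cyclic-shift argument.

Section 2 defines the limit laws, states their properties and discusses related work. Section 3 treats estimation and inference, and Section 4 concludes. The appendices contain the proofs.

## 2 Softplus affine processes near the unit root

### 2.1 The setting

Let $G_1$ be an infinitely divisible law on $[0,\infty)$ with mean one and Laplace transform $e^{-\psi(u)}$. Let $G_m$ have Laplace transform $e^{-m\psi(u)}$. Given the past, $X_t$ has law $G_{M_t}$, where $M_t$ follows (1) with a known scale $c>0$. We keep the assumption of Lu and Zhu, which covers the Poisson, negative binomial and gamma families.

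**Assumption 1.** $G_1$ has moments of all orders and variance $\sigma^2>0$. Either $G_1(\{0\})>0$, or the laws $G_m$ have densities that are positive and jointly continuous in $(m,x)\in(0,\infty)^2$.

Write $\theta=(\omega,\alpha,\phi)$ and

$$
\beta=\phi-\alpha,\qquad \gamma=1-\phi,\qquad v=\alpha^2\sigma^2,\qquad \kappa=-2\omega/v .
$$

We use the following results of Lu and Zhu (2026, Theorems 1–3), valid for $|\beta|<1$.

- If $\phi<1$, or if $\phi=1$ and $\kappa>0$, the chain $(M_t)$ has a unique invariant probability $\pi$.
- If $\phi=1$ and $\kappa>0$, then $\pi(y,\infty)\sim C_\theta y^{-\kappa}$ for some $C_\theta>0$.
- If $\phi=1$ and $\kappa\le0$, there is no invariant probability. In this case we set $C_\theta=1$.

### 2.2 The limit laws

Fix $\kappa<1$ and $0\le h<\infty$, and put $\kappa^+=\max(\kappa,0)$. Let $B$ be a standard Brownian motion. Define $Y\ge0$ and $K$ by

$$
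Y_a^2=2\int_0^aY_u\,dB_u+\int_0^a(1-\kappa-2hY_u)\,du, \tag{3}
$$

$$
K_a=\frac{Y_a^{1+\kappa^+}}{1+\kappa^+}-\int_0^aY_u^{\kappa^+}(dB_u-h\,du). \tag{4}
$$

As an equation for $Y^2$, (3) has a nonincreasing drift and a $1/2$-Hölder diffusion coefficient, so its solution is pathwise unique.

When $h=0$, $Y$ is a Bessel process of dimension $1-\kappa$. The following facts are standard in that case (Revuz and Yor, 1999, Chapter XI), and extend to $h>0$ by Girsanov's theorem and comparison. The zero set of $Y$ is Lebesgue null. If $\kappa<0$, then $K_a=(|\kappa|/2)\int_0^adu/Y_u$. If $\kappa\ge0$, then $K$ is a local time of $Y$ at zero. In both cases

$$
\tau=\inf\{a:K_a>1\}
$$

is positive and finite, and almost surely equals $\inf\{a:K_a\ge1\}$.

In the application, $a$ is accumulated conditional variance, $Y$ is the rescaled state, and $K$ is the fraction of the sample that has elapsed. Let $F_{\kappa,h}$ be the distribution function of $B_\tau/\sqrt\tau$. Write $F_\kappa=F_{\kappa,0}$, and set $F_\kappa=\Phi$ for $\kappa\ge1$.

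**Theorem 1.** *For every $\kappa<1$ and $0\le h<\infty$, the law $F_{\kappa,h}$ has a density bounded by $2\Phi'$.*

No bound of this kind holds for general stopping times. By the law of the iterated logarithm, one can stop when $B_a/\sqrt a$ takes any prescribed value.

At a stationary unit root, the negative half of the law can be computed exactly.

**Theorem 2.** *For $0\le\kappa\le1$ and $z\le0$,*

$$
F_\kappa(z)=\frac{2}{1+\kappa}\,\Phi(z).
$$

For $\kappa<0$, a time change shows that $F_\kappa$ is the law of

$$
\frac{\mathcal Q_1+2\kappa}{2\big(\int_0^1\mathcal Q_r\,dr\big)^{1/2}}, \tag{5}
$$

where $\mathcal Q$ is a squared Bessel process of dimension $-2\kappa$ started at zero. Indeed, put $\mathcal Q=2Y$ and $da=\mathcal Q\,dr$. Then $K=|\kappa|r$, and (5) follows by scaling.

### 2.3 Connections with related models

**Linear count models.** These models require a positive intercept, which corresponds to $\kappa<0$. The functionals in (5) are familiar from critical branching processes with immigration (Wei and Winnicki, 1990) and their diffusion limits (Overbeck, 1998). Barreto-Souza and Chan (2024) and Anne et al. (2026) derive near-unit-root limits for least squares. Lu (2026) studies inference on the intercept. Lu and Ispány (2026) calibrate an INAR(2) unit-root test with an estimated Bessel dimension, pointwise in the parameter. The test in Theorem 5 uses the same plug-in idea. Sriram, Basawa and Huggins (1991) obtain uniform normality for branching processes by sequential sampling, whereas our sample size is fixed.

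**Linear autoregressions.** Mikusheva (2007) proves uniform validity for intervals based on local-to-unity quantiles or the grid bootstrap. Bound (2) requires neither. Our reduction of uniform statements to parameter sequences is standard (Andrews, Cheng and Guggenberger, 2020).

**Bessel processes and ballot theorems.** Bertoin (1990) showed that the drift term of a Bessel process of dimension less than one is a spectrally one-sided stable process when run in inverse local time. Theorem 2 combines this structure with Kendall's identity. Averaging over cyclic shifts is the classical device behind ballot theorems (Takács, 1967). We know of no earlier version of the bound in Theorem 1, even for the classical statistic (5).

## 3 Inference

### 3.1 Poisson QMLE

Let $\Theta$ be compact, with $|\beta|\le\rho<1$ on $\Theta$. Compute $\widetilde M_t(\theta)$ from (1), using $X_0,\dots,X_{t-1}$ and a fixed positive initial value. The QMLE $\widehat\theta_n$ maximizes $\sum_{t=1}^n\{X_t\log\widetilde M_t(\theta)-\widetilde M_t(\theta)\}$ over $\Theta$. With $\widehat M_t=\widetilde M_t(\widehat\theta_n)$ and $\widehat D_t=\partial_\theta\widetilde M_t(\widehat\theta_n)$, put

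$$
\widehat\sigma_n^2=\frac{\sum(X_t-\widehat M_t)^2}{\sum\widehat M_t},\qquad
\widehat I_n=\sum\frac{\widehat D_t\widehat D_t^\top}{\widehat M_t},
$$

$$
\mathrm{se}_n^2=\widehat\sigma_n^2(\widehat I_n^{-1})_{\phi\phi},\qquad
T_n(\phi)=\frac{\widehat\phi_n-\phi}{\mathrm{se}_n}.
$$

These are the estimator and standard error of Lu and Zhu, unchanged.

The true parameter ranges over a compact set

$$
\Theta_*\subset\operatorname{int}\Theta\cap\{\alpha>0,\ 0<\phi\le1\},
$$

and the initial state $M_0$ ranges over a bounded interval. Let $\mathcal P$ be the resulting class of laws. By conditioning on $M_0$, all results extend to tight families of initial laws. This includes the stationary solution at any fixed parameter where one exists.

Define $\ell_\kappa(x)=\int_1^xu^{\kappa-1}du$. Consider a sequence in $\mathcal P$ with $\theta_n\to\theta_0$. If $\phi_0=1$ and $\kappa_0<1$, define $b_n>1$ by

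$$
b_n\,\ell_{\kappa_n}(b_n)=\chi n,\qquad \chi=v_0C_{\theta_0}/2, \tag{6}
$$

and suppose that $\gamma_nb_n/v_n\to h\in[0,\infty]$. Every sequence in $\mathcal P$ has a subsequence of this kind. We speak of the *Bessel case* if $\phi_0=1$, $\kappa_0<1$ and $h<\infty$, and of the *Gaussian case* otherwise.

**Theorem 3.** *Under Assumption 1, along every such sequence, $\widehat\theta_n\to\theta_0$ and $\widehat\sigma_n^2\to\sigma^2$ in probability. In the Gaussian case, $T_n(\phi_n)\Rightarrow N(0,1)$. In the Bessel case,*

$$
\Big(T_n(\phi_n),\ \frac{v_n}{b_n\,\mathrm{se}_n}\Big)\Rightarrow\Big(\frac{B_\tau}{\sqrt\tau},\ \sqrt\tau\Big),
$$

*where the limit has parameters $(\kappa_0,h)$.*

No rate is imposed on $\theta_n-\theta_0$. In particular, $\kappa_n$ may approach the stationarity boundary $0$, or the finite-mean boundary $1$, from either side and at any speed.

Table 1 gives the consequences at fixed unit-root parameters. Its first row is due to Lu and Zhu. The rate in the second row comes from the proof of Lemma 7.

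**Table 1.** The QMLE at $\phi=1$, and the usual one-sided Wald test at nominal level $\zeta\le1/2$.

| Regime | Rate of $\widehat\phi_n$ | Asymptotic size |
|---|---|---|
| Stationary, $\kappa>1$ | $\sqrt n$ | $\zeta$ |
| Stationary, $\kappa=1$ | $\sqrt{n\log n}$ | $\zeta$ |
| Stationary, $0<\kappa<1$ | $n^{1/(1+\kappa)}$ | $2\zeta/(1+\kappa)$ |
| Nonstationary, $\omega=0$ | $n/\log n$ | $2\zeta$ |
| Nonstationary, $\omega>0$ | $n$ | at most $2\zeta$ |

### 3.2 Uniform confidence intervals

**Theorem 4.** *Under Assumption 1, bound (2) holds with the supremum over $\mathcal P$. In particular, for $0<\zeta<1$,*

$$
\liminf_{n\to\infty}\ \inf_{\mathcal P}\ \Pr\big\{|\widehat\phi_n-\phi|\le\Phi^{-1}(1-\zeta/4)\,\mathrm{se}_n\big\}\ge1-\zeta .
$$

*If $\Theta_*$ contains a point with $\phi=1$ and $\omega=0$, then (2) is an equality for $E=(-\infty,z]$ and every $z\le0$.*

At the 95% level, this interval is about 14% longer than the usual one. It can be computed from published estimates and standard errors. The sharpness statement concerns the lower tail, which is the one used in unit-root testing. We do not claim that the two-sided critical value is the smallest possible.

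### 3.3 Unit-root test and local alternatives

At the unit root itself we have $h=0$, and the remaining parameter $\kappa$ can be estimated. Put

$$
\widehat\kappa_n=-\frac{2\widehat\omega_n}{\widehat\alpha_n^2\widehat\sigma_n^2},\qquad p_n=F_{\widehat\kappa_n}(T_n(1)).
$$

When $\widehat\omega_n\le0$ and $T_n(1)\le0$, Theorem 2 gives the closed form

$$
p_n=\frac{2\,\Phi(T_n(1))}{1+\min(\widehat\kappa_n,1)}.
$$

When $\widehat\omega_n>0$, one uses (5).

**Theorem 5.** *Suppose Assumption 1 holds and $0<\zeta<1$.*

1. *$\Pr(p_n\le\zeta)\to\zeta$, uniformly over the laws in $\mathcal P$ with $\phi=1$.*
2. *In the Bessel case, $\Pr(p_n\le\zeta)\to\Pr\{F_{\kappa_0}((B_\tau-h\tau)/\sqrt\tau)\le\zeta\}$. The power tends to one if $h=\infty$ or $\phi_0<1$.*
3. *Declare the model stationary if $T_n(1)<-\log n$ or $\widehat\omega_n<-n^{-1/4}$. The probability of this declaration tends to zero uniformly over the laws in $\mathcal P$ with $\phi=1$ and $\omega\ge0$. It tends to one at every other fixed parameter in $\Theta_*$.*

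Thus the null hypothesis no longer has to assume stationarity or a finite mean. By part 3, the data also determine whether a unit root is stationary.

## 4 Conclusion

The Wald statistic for persistence has many limits near a softplus unit root, but none has density above twice the normal density. Inference on $\phi$ therefore needs no prior classification of the regime, and the worst case for the usual one-sided test is exactly a doubling of its size.

The results are asymptotic. The proofs suggest that convergence can be logarithmically slow near $\kappa=0$ and $\kappa=1$, and for $\kappa\le-1$. We have not studied finite-sample performance. Explosive parameters and a misspecified softplus scale also remain open.

## References

Andrews, D. W. K., Cheng, X. and Guggenberger, P. (2020). Generic results for establishing the asymptotic size of confidence sets and tests. *Journal of Econometrics* 218.

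Anne, G., Lu, Y., Yu, X. and Zhou, X. (2026). Near-unit-root theory for affine processes. arXiv:2605.27859.

Barreto-Souza, W. and Chan, N. H. (2024). Nearly unstable integer-valued ARCH process and unit root testing. *Scandinavian Journal of Statistics* 51.

Bertoin, J. (1990). Excursions of a $\mathrm{BES}_0(d)$ and its drift term $(0<d<1)$. *Probability Theory and Related Fields* 84.

Bertoin, J. (1996). *Lévy Processes*. Cambridge University Press.

Erdős, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Annales Henri Poincaré* 14.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Kurtz, T. G. and Protter, P. (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. *Annals of Probability* 19.

Lu, Y. (2026). Drift inference for unit-root Galton–Watson processes with immigration. arXiv:2609.17999.

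Lu, Y. and Ispány, M. (2026). Consistent intercept estimation and inference for unit-root INAR(2) processes. arXiv:2609.23339.

Lu, Y. and Zhu, F. (2026). Stationary unit roots and inference in softplus INGARCH models. arXiv:2610.19421.

Mikusheva, A. (2007). Uniform inference in autoregressive models. *Econometrica* 75.

Overbeck, L. (1998). Estimation for continuous branching processes. *Scandinavian Journal of Statistics* 25.

Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd edition. Springer.

Sriram, T. N., Basawa, I. V. and Huggins, R. M. (1991). Sequential estimation for branching processes with immigration. *Annals of Statistics* 19.

Takács, L. (1967). *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley.

van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.

Wei, C. Z. and Winnicki, J. (1990). Estimation of the means in the branching process with immigration. *Annals of Statistics* 18.

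Weiß, C. H., Zhu, F. and Hoshiyar, A. (2022). Softplus INGARCH models. *Statistica Sinica* 32.

## A Proofs for Section 2

### A.1 A convergence lemma

Put $V_\kappa(x)=\int_1^x\ell_\kappa(u)\,du$. This function satisfies

$$
V_\kappa'(1)=0,\qquad xV_\kappa''(x)-\kappa V_\kappa'(x)=1. \tag{7}
$$

**Lemma 1.** *Let $b_n\to\infty$, $\kappa_n\to\kappa<1$ and $0\le h<\infty$. Let $Y^n\ge1/b_n$ be adapted and càdlàg, and let $B^n$ be a martingale started at zero with $\langle B^n\rangle_a\le a$. Suppose that the following hold uniformly on bounded time intervals, up to the first passage of $Y^n$ above any fixed level:*

- *$\langle B^n\rangle_a=a+o_p(1)$, and the jumps of $B^n$ satisfy the Lindeberg condition;*
- *$(Y^n,B^n)$ satisfies (3), with integrand $Y^n_{u-}$, up to $o_p(1)$.*

*Put $w_n(y)=\ell_{\kappa_n}(b_ny)/\ell_{\kappa_n}(b_n)$ and*

$$
K^n_a=\frac{V_{\kappa_n}(b_nY^n_a)}{b_n\ell_{\kappa_n}(b_n)}-\int_0^aw_n(Y^n_{u-})(dB^n_u-h\,du).
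$$

*Then $(Y^n,B^n,K^n)\Rightarrow(Y,B,K)$.*

*Proof.* Equation (3) has continuous coefficients and a unique nonexplosive solution. The martingale invariance principle and Kurtz and Protter (1991, Theorem 5.4), applied after stopping, give $(Y^n,B^n)\Rightarrow(Y,B)$.

Direct calculation gives

$$
w_n(y)=1+\big\{\kappa_n+1/\ell_{\kappa_n}(b_n)\big\}\ell_{\kappa_n}(y).
$$

The term in braces tends to $\kappa^+$, so $w_n(y)\to y^{\kappa^+}$ locally uniformly on $(0,\infty)$. Also $0\le w_n\le1$ on $[1/b_n,1]$. The first term of $K^n$ is $\int_{1/b_n}^{Y^n_a}w_n$, which therefore converges.

For the second term, cut off $w_n$ continuously below a level $\epsilon$ and apply Kurtz and Protter (1991, Theorem 2.2). The time that $Y$ spends below $\epsilon$ tends to zero with $\epsilon$. Lenglart's inequality then removes the cutoff. ∎

### A.2 Proof of Theorem 1

*Step 1. A reflected approximation.* For $\epsilon>0$, let $Y^\epsilon\ge\epsilon$ solve

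$$
Y^\epsilon_a=\epsilon+B_a-ha-\frac\kappa2\Gamma_a+\mathcal R_a,\qquad \Gamma_a=\int_0^a\frac{du}{Y^\epsilon_u}.
$$

Here $\mathcal R$ is nondecreasing and grows only when $Y^\epsilon=\epsilon$. The drift is Lipschitz on $[\epsilon,\infty)$. Hence this equation has a unique solution for every continuous driving path, and the solution is continuous in the data.

The solution does not increase if we lower the initial value, the barrier or the linear drift. To see this, note that whenever the modified solution exceeds the original, it is off its barrier. Gronwall's inequality then applies to their difference.

Let $\tau_t$ be the inverse of $\Gamma$. We shall prove that, for every $t>0$ and every bounded continuous $f\ge0$,

$$
\mathbb E\big[f(B_{\tau_t}/\sqrt{\tau_t});\ \tau_t<\infty\big]\le2\int f\,d\Phi. \tag{8}
$$

*Step 2. A pathwise cyclic inequality.* Fix $z\in\mathbb R$ and a continuous function $x$ of period one. For $a>0$ and $u\ge s$, let $y_a(s,u)$ solve

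$$
y_a(s,u)=\frac{\epsilon}{\sqrt a}+x(u)-x(s)+(z-h\sqrt a)(u-s)-\frac\kappa2\int_s^u\frac{dr}{y_a(s,r)},
$$

with reflection added at $\epsilon/\sqrt a$. Put

$$
j_a(s,u)=\frac{\sqrt a}{y_a(s,u)},\qquad J_a(s)=\int_s^{s+1}j_a(s,u)\,du .
$$

The comparison in Step 1 has two consequences.

- $j_a(s,u)$ is nondecreasing in $s$. Indeed, a solution started earlier is at or above the barrier at time $s$.
- $j_a(s,u)/\sqrt a$ is nondecreasing in $a$. This uses $h\ge0$.

Thus $a\mapsto J_a(s)$ increases continuously and strictly from $0$ to $\infty$. Moreover, as measures in $a$,

$$
\frac{da}{a}\le2\,\frac{dJ_a(s)}{J_a(s)}. \tag{9}
$$

Let $a(s,t)$ solve $J_a(s)=t$. Fix $s_0$ and put $a_0=a(s_0,t)$. Monotonicity in $a$, periodicity, and monotonicity in $s$ give, in turn,

$$
\begin{aligned}
\int_0^1\mathbf 1_{\{a(s,t)\le a_0\}}\,j_{a(s,t)}(s,s+1)\,ds
&\le\int_0^1j_{a_0}(s,s+1)\,ds\\
&=\int_{s_0}^{s_0+1}j_{a_0}(u-1,u)\,du\\
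&\le\int_{s_0}^{s_0+1}j_{a_0}(s_0,u)\,du=t .
\end{aligned}
$$

The function $a(\cdot,t)$ is continuous and periodic. Choosing $s_0$ to maximize it removes the indicator. Together with (9), this gives, for every measurable $w\ge0$,

$$
\int_0^1\!\!\int_0^\infty w(J_a(s))\,j_a(s,s+1)\,\frac{da}{a}\,ds\le2\int_0^\infty w(t)\,dt. \tag{10}
$$

*Step 3. Conditioning on the endpoint.* Let $x$ now be the periodic extension of a standard Brownian bridge. By scaling, the conditional law of $(\Gamma_a,\,a/Y^\epsilon_a)$ given $B_a=z\sqrt a$ is the law of $(J_a(0),\,j_a(0,1))$. The substitution $t=\Gamma_a$ gives

$$
\begin{aligned}
&\int_0^\infty w(t)\,\mathbb E\big[f(B_{\tau_t}/\sqrt{\tau_t});\tau_t<\infty\big]\,dt\\
&\qquad=\int f(z)\,\mathbb E\Big[\int_0^\infty w(J_a(0))\,j_a(0,1)\,\frac{da}a\Big]\,d\Phi(z).
\end{aligned}
$$

For each $s$, the process $(x(s+u)-x(s))_{0\le u\le1}$ is again a Brownian bridge. The inner expectation therefore equals the expectation of the left side of (10). This proves (8) for almost every $t$. The left side of (8) is lower semicontinuous in $t$ by Fatou's lemma, so (8) holds for every $t$.

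*Step 4. Removing the barrier.* By Itô's formula, $Y^\epsilon$ satisfies (3) up to the error $\epsilon^2+2\epsilon\mathcal R_a$. Choose $q\in(1+\kappa^+,2)$. Since $q-1-\kappa>0$, Itô's formula for $y^q$ gives

$$
q\epsilon^{q-1}\mathcal R_a\le(Y^\epsilon_a)^q-q\int_0^a(Y^\epsilon_u)^{q-1}(dB_u-h\,du).
$$

Hence $\epsilon\mathcal R_a=O_p(\epsilon^{2-q})$ up to the passage above any fixed level, and Lemma 1 applies with $b=1/\epsilon$.

By (7) and Itô's formula, the process $K^n$ in that lemma equals $\Gamma/\{2\ell_\kappa(1/\epsilon)\}$. Take $t=2\ell_\kappa(1/\epsilon)$. Then $(\tau_t,B_{\tau_t})\Rightarrow(\tau,B_\tau)$ as $\epsilon\to0$, and (8) yields $\int f\,dF_{\kappa,h}\le2\int f\,d\Phi$. ∎

### A.3 Proof of Theorem 2

The case $\kappa=1$ holds by definition. Put $\mathsf H_x=\inf\{a:B_a<-x\}$. The reflection principle gives $\Pr(-x/\sqrt{\mathsf H_x}\le z)=2\Phi(z)$ for $z\le0$. If $\kappa=0$, then $K_a=-\min_{u\le a}B_u$. Hence $\tau=\mathsf H_1$, which settles this case.

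Let $0<\kappa<1$ and $p=1+\kappa$. Let $\tau_r$ now denote the right-continuous inverse of $K$, and put $\xi_r=B_{\tau_r}$. By the strong Markov property, $(\xi_r,\tau_r)$ is a Lévy process. Brownian scaling gives

$$
(\xi_{\lambda r},\tau_{\lambda r})_{r\ge0}\overset d=(\lambda^{1/p}\xi_r,\lambda^{2/p}\tau_r)_{r\ge0}.
$$

On an excursion interval $(g,d)$ of $Y$,

$$
B_u-B_g=Y_u+\frac\kappa2\int_g^u\frac{dr}{Y_r}>0,\qquad g<u\le d .
$$

Thus $\xi$ is strictly stable of index $p\in(1,2)$, and it jumps upward exactly when $\tau_r$ jumps. Its passage time $\varrho_x=\inf\{r:\xi_r<-x\}$ is finite and is not a jump time. The display also shows that $B$ reaches no new minimum inside an excursion. Consequently $\tau_{\varrho_x}=\mathsf H_x$.

Kendall's identity applies to any Lévy process that has no negative jumps and is not a subordinator. It states that $r\Pr(\varrho_x\in dr)\,dx=x\Pr(-\xi_r\in dx)\,dr$ on $(0,\infty)^2$ (Bertoin, 1996, Corollary VII.3). Apply it after tilting the law by $e^{-\lambda\tau_r}/\mathbb Ee^{-\lambda\tau_r}$, which preserves these properties. Inverting the Laplace transform in $\lambda$ gives

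$$
\Pr(\varrho_x\in dr,\ \mathsf H_x\in da)\,\frac{dx}x=\Pr(-\xi_r\in dx,\ \tau_r\in da)\,\frac{dr}r .
$$

Integrate over $1\le r\le e$ and $-x/\sqrt a\le z$, where $z<0$. By scaling, the right side becomes $F_\kappa(z)$. Since $(\varrho_x,\mathsf H_x)\overset d=(x^p\varrho_1,x^2\mathsf H_1)$, the left side becomes

$$
\mathbb E\Big[\mathbf 1_{\{-1/\sqrt{\mathsf H_1}\le z\}}\int_0^\infty\mathbf 1_{\{1\le x^p\varrho_1\le e\}}\frac{dx}x\Big]=\frac{2\Phi(z)}{p}.
$$

The case $z=0$ follows by continuity, using Theorem 1. ∎

## B Proofs for Section 3

### B.1 Notation and common tools

Fix a sequence as in Theorem 3. We pass to subsequences freely and usually drop the index $n$ from the parameters. Constants do not depend on $n$ or $t$, and bounds are asserted for large $n$. "With high probability" means with probability tending to one. Unmarked sums run over $1\le t\le n$.

Put $U_t=X_t-M_t$, $N_t=1+M_t$ and

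$$
S=\sum U_t,\qquad A=\sum N_t,\qquad L=\sum N_t^{-1},\qquad \Lambda=\operatorname{diag}(L,n,A)^{1/2}.
$$

The diagonal entries of $\Lambda$ are denoted $\Lambda_\omega,\Lambda_\alpha,\Lambda_\phi$. For a generic state $m$, write $N=1+m$.

The cumulants of $G_m$ are linear in $m$. Given $M_t=m$, we therefore have $|\mathbb EU_t^3|\le Cm$, and $\mathbb EU_t^p\le C_p(m+m^{p/2})$ for even $p$. With $\eta_{t+1}=\omega+\phi M_t+\alpha U_t$,

$$
M_{t+1}-M_t=\omega-\gamma M_t+\alpha U_t+\mathcal E_t,\qquad \mathcal E_t=s_c(-\eta_{t+1})>0. \tag{11}
$$

Since $\phi$ is bounded away from zero, each conditional moment of $\mathcal E_t$ decays faster than every power of $N_t$. Write $\varepsilon(m)=\mathbb E(\mathcal E_t\mid M_t=m)$.

**Lemma 2.** *Let $R\ge1$ and $x=R+m$. Suppose $|f^{(j)}(y)|\le Cy^{q+1-j}$ on $[R,\infty)$ for $j=2,3,4$. Put $\mathcal Df(m)=\mathbb E[f(R+M_1)-f(x)\mid M_0=m]$. Then*

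$$
\mathcal Df(m)=\{\omega-\gamma m+\varepsilon(m)\}f'(x)+\frac{vm}2f''(x)+O\big(x^{q-1}(1+\gamma x)^2\big),
$$

*uniformly in $R$ and in bounded $q$.*

We take $R=1$ unless stated otherwise.

*Proof.* By (11), the increment $\Delta=M_1-m$ satisfies

$$
\mathbb E\Delta^2=vm+O((1+\gamma N)^2),\qquad |\mathbb E\Delta^j|\le CN^{j-2}(1+\gamma N)^2\quad(j=3,4).
$$

Expand $f$ to third order. On the event $\phi x/4\le R+M_1\le2x$, the remainder is $O(x^{q-3}\Delta^4)$. The complement has probability $O(x^{-D})$ for every $D$, and the remainder there is polynomially bounded in $x+|\Delta|$. ∎

For integer $p\ge1$, the binomial expansion gives $\mathbb E(N_1^p\mid M_0=m)\le\phi N^p+C_pN^{p-1}$. Induction on $p$ yields

$$
\mathbb EN_t^p\le C_p\min(t+1,1/\gamma)^p. \tag{12}
$$

In particular, $A=O_p(n^2)$. Also $(\sum1/t)^2\le L\sum N_t/t^2$, and the last sum is $O_p(\log n)$. Hence $L\to\infty$ in probability.

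The symbol $W_t$ denotes a nonnegative variable whose moments of every order are bounded uniformly in $n$ and $t$. It may change from line to line. By (11) and (12),

$$
|U_t|\le W_t\sqrt{N_t},\qquad |\sqrt{N_{t+1}}-\sqrt{N_t}|\le W_t .
$$

Hence, for fixed $0<r<1$ and real $q$,

$$
\sum_{j\le t}r^jN_{t-j}^q\le W_tN_t^q,\qquad \sum_{j\le t}r^j|N_{t-j}-N_t|\le W_t\sqrt{N_t}. \tag{13}
$$

Adapting the notation of Erdős, Knowles and Yau (2013), write $\xi\prec\xi'$ if $|\xi|=O_p(n^\epsilon\xi')$ for every $\epsilon>0$. The bound is understood uniformly in $t\le n$ and in any parameter present. Thus $W_t\prec1$. Since $\sqrt{N_t}$ starts bounded and moves by steps $\prec1$, we have $N_t^{3/2}\prec A$, that is,

$$
\max_tN_t\prec A^{2/3}. \tag{14}
$$

**Lemma 3.**

*(i) Let $\mathcal M$ be a square-integrable martingale in a Hilbert space, started at zero, and let $r>1/2$. Then*

$$
\Pr\Big\{\sup_t\frac{|\mathcal M_t|}{(1+\langle\mathcal M\rangle_t)^r}>x\Big\}\le C_rx^{-2}.
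$$

*(ii) Let $w_t(\theta)$ be predictable, with $\theta$ in a compact subset of $\mathbb R^3$. Suppose that $w_t$ and its Lipschitz constant in $\theta$ are $\prec n^C$. Then, uniformly in $\theta$,*

$$
\sum w_t(\theta)U_t\prec n^{-1}+\Big(\sum M_tw_t(\theta)^2\Big)^{1/2}+\max_t|w_t(\theta)| .
$$

*Proof.* For (i), stop before the predictable variation exceeds $2^k$, apply Doob's inequality, and sum over $k$.

For (ii), fix $\theta$ and $x>0$. Stop before the running value of the last two terms exceeds $x$. The Burkholder–Rosenthal inequality bounds each even moment of the stopped sum by $C_px^p$. Now take a union bound over dyadic $x\in[n^{-1},n^{C'}]$ and over a net of polynomial size. The Lipschitz bound extends the result from the net to all $\theta$. ∎

**Lemma 4.** *Let $t_n\to\infty$, and let $\mu_n$ be the empirical law of $M_0,\dots,M_{t_n-1}$.*

*(i) If $\phi_0<1$ or $\kappa_0>0$, then $\mu_n\to\pi$ weakly in probability, where $\pi$ is invariant at $\theta_0$. Moreover, $\mathbb E\mu_n(N^q)$ is bounded for every $q>0$ if $\phi_0<1$, and for $0<q<\kappa_0$ if $\phi_0=1$.*

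*(ii) Otherwise, $\mu_n[0,R]\to0$ in probability for every $R$.*

*In particular, $\mu_n(N)\to\infty$ in probability if $\phi_0=1$ and $\kappa_0\le1$.*

*Proof.* Let $P_n$ and $P_0$ be the transition kernels, and let $f$ be continuous with compact support. Then $P_nf\to P_0f$ uniformly, and $P_0f$ is continuous and vanishes at infinity. The martingale decomposition of $f(M_t)$ gives $\mu_n(P_nf-f)\to0$ in probability.

Every vague limit point of $\mu_n$ in distribution is therefore almost surely a finite invariant measure of $P_0$. By the results quoted in Section 2.1, it is a multiple of $\pi$ in case (i) and zero in case (ii).

If $\phi_0<1$, the moment bound follows from (12). If $\phi_0=1$ and $0<q<\kappa_0$, Lemma 2 with $f(x)=x^{q+1}$ gives $\mathcal Df\le C-N^q/C$, and we sum this over time. The moment bound gives tightness, which identifies the limit as $\pi$. Finally, $\pi$ has infinite mean when $\phi_0=1$ and $0<\kappa_0\le1$. ∎

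### B.2 The Bessel case

Suppose $\phi_0=1$ and $\kappa_0\le1$, and let $\chi=v_0C_{\theta_0}/2$. Define

$$
k_n(m)=\mathcal DV_{\kappa_n}(m)+\gamma N\ell_{\kappa_n}(N),
$$

and let $k$ be the same function at $\theta_0$. Then $k_n\to k$ locally uniformly. Lemma 2 and (7) show that, wherever $\gamma N$ is bounded,

$$
k_n(m)=\frac v2+O\big(N^{\kappa_n-1}+\ell_{\kappa_n}(N)/N\big). \tag{15}
$$

We claim that

$$
\pi(k)=\chi\qquad\text{if }0<\kappa_0\le1. \tag{16}
$$

Work at $\theta_0$. Let $\vartheta$ be smooth, equal to one on $[0,1]$ and to zero on $[2,\infty)$. The function $f_y(x)=\int_1^x\ell_\kappa(u)\vartheta(u/y)\,du$ is bounded, so $\pi(\mathcal Df_y)=0$. By Lemma 2, the function

$$
\mathcal Df_y-\frac v2\,\frac Ny\,\ell_\kappa(N)\,\vartheta'(N/y)
$$

is bounded uniformly in $y\ge1$. It converges pointwise to $k$ as $y\to\infty$. Dominated convergence and the tail of $\pi$ give

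$$
\pi(k)=-\frac v2\int_1^2\frac{x^{1+\kappa}}{\kappa}\,\vartheta'(x)\,C_{\theta_0}\kappa x^{-\kappa-1}dx=\chi .
$$

**Lemma 5.** *Suppose $\phi_0=1$ and $\kappa_0<1$. Let $b\to\infty$ be any sequence with $\gamma b/v\to h<\infty$, and put $\nu=b\,\ell_{\kappa_n}(b)/\chi$. Define*

$$
a_t=\frac v{b^2}\sum_{s<t}N_s,\qquad t(a)=\max\{t:a_t\le a\},\qquad
B^n_a=\frac\alpha b\sum_{s<t(a)}U_s .
$$

*Then $(B^n,\,t(\cdot)/\nu)\Rightarrow(B,K)$. In particular, in the Bessel case,*

$$
(\alpha S/b_n,\ vA/b_n^2)\Rightarrow(B_\tau,\tau). \tag{17}
$$

*Proof.* Put $Y^n_a=N_{t(a)}/b$, and work up to the first time that $N_t>Rb$. In this range $\gamma N_t$ is bounded. Lemma 4, with $t_n=\lceil\epsilon b^2\rceil$, shows that $t(a)=o_p(b^2)$.

*Step 1. The state.* We have

$$
\langle B^n\rangle_a=a_{t(a)}-v\,t(a)/b^2=a+o_p(1),\qquad b^{-4}\sum_{s<t(a)}N_s^2=O(1/b).
$$

The second bound gives the Lindeberg condition. By Lemma 2,

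$$
N_{t+1}^2-N_t^2=2\alpha N_tU_t+v(1-\kappa)N_t-2\gamma N_t^2+O(1)+\xi_t,
$$

where $\xi_t$ is a martingale difference with conditional variance $O(N_t^2)$. Summing and dividing by $b^2$ gives (3) up to $o_p(1)$. Thus Lemma 1 applies.

*Step 2. The clock.* Write $V=V_{\kappa_n}$ and $\ell=\ell_{\kappa_n}$. Then

$$
V(N_{t+1})-V(N_t)=k_n(M_t)+\ell(N_t)(\alpha U_t-\gamma N_t)+\xi_t',
$$

where $\xi_t'$ is a martingale difference with conditional variance $O(N_t^{2\kappa_n^+})=O(\ell(b)^2)$. Since $t(a)=o_p(b^2)$, the partial sums of $\xi_t'$ are $o_p(b\,\ell(b))$. Hence, locally uniformly in $a$,

$$
\frac1{\chi\nu}\sum_{s<t(a)}k_n(M_s)=K^n_a+o_p(1).
$$

By (15), $k_n-k\to0$ uniformly on the range considered, and $k(m)\to v_0/2$ as $m\to\infty$. Lemma 4 and (16) therefore give

$$
\sum_{s<t}k_n(M_s)=\chi t+o_p(\nu),
$$

uniformly in $t\le R'\nu$ for each fixed $R'$. The process $K^n$ is tight, and $t(\cdot)$ moves by unit steps. Letting $R'\to\infty$, we obtain $t(a)/\nu=K^n_a+o_p(1)$.

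In the Bessel case, take $b=b_n$, so that $\nu=n$. The inverse of $K$ is almost surely continuous at level one. Inverting the clock proves (17). ∎

### B.3 The Gaussian case

**Lemma 6.** *If $\gamma>0$, then $\operatorname{Var}A\le C\gamma^{-2}\,\mathbb EA$. Hence $A/\mathbb EA\to1$ in probability whenever $\gamma^2A\to\infty$ in probability.*

*Proof.* We use the observation coupling of Lu and Zhu. If two states differ by $D$, couple their observations so that they differ by $X\sim G_D$. The next states then differ by at most $|\Xi|$, where $\Xi=\beta D+\alpha X$. We have

$$
\mathbb E\Xi=\phi D,\qquad \mathbb Ee^{-u\Xi}=e^{-\lambda(u)D},\qquad \lambda(u)=u\beta+\psi(u\alpha)<u .
$$

Since $\lambda'(0)=\phi>0$, we can choose $u_1,u_2$ with $0<u_1<\lambda(u_2)<u_2$. Then

$$
\mathbb E|\Xi|\le\phi D+Ce^{-\lambda(u_2)D},\qquad
\mathbb Ee^{-u_1|\Xi|}\ge e^{-\lambda(u_1)D}-e^{-\lambda(u_2)D}.
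$$

Put $w_1(D)=D+1-e^{-u_1D}$. Because $\lambda(u_1)<u_1<\lambda(u_2)$, the drift $\mathbb Ew_1(|\Xi|)-w_1(D)$ is at most $-\gamma D$ for $D$ above some $D_0$. It is at most $CD$ for all $D$.

By Assumption 1, zero is in the support of $G_1$, so $\psi(u)=o(u)$. Choose $u_3$ such that $u_3':=u_3|\beta|+\psi(u_3\alpha)<u_3$. Then $\mathbb Ee^{-u_3|\Xi|}\ge e^{-u_3'D}$. For a large constant $C_1$, the increasing function

$$
w(D)=w_1(D)+C_1(1-e^{-u_3D})
$$

therefore satisfies $\mathbb Ew(|\Xi|)\le w(D)-\gamma D$ for all $D$. All constants can be chosen uniformly near $\theta_0$.

Summing over time gives $\sum_{t\ge0}\mathbb E|M_t-M_t'|\le C|m-m'|/\gamma$ for chains started at $m$ and $m'$. Thus $m\mapsto\mathbb E(\sum_{t\le j}M_t\mid M_0=m)$ is $C/\gamma$-Lipschitz for every $j$. Apply this to the Doob martingale of $A$, using $\operatorname{Var}(M_{t+1}\mid M_t)\le vM_t$. ∎

**Lemma 7.** *In the Gaussian case, there are constants $\bar A_n$ such that $A/\bar A_n\to1$ in probability.*

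*Proof.* If $\phi_0<1$ or $\kappa_0>1$, Lemma 4 gives $A/n\to\pi(N)$.

Suppose $\phi_0=1$, $\kappa_0<1$ and $\gamma b_n\to\infty$. Apply Lemma 5 with $b=v/\gamma$. Then $\nu=o(n)$, so $t(a)=o_p(n)$ for every $a$. Thus $\gamma^2A\to\infty$, and Lemma 6 applies.

It remains to treat $\phi_0=\kappa_0=1$. Put $\iota=\kappa_n-1$, $b=n^{1/(1+\kappa_n)}$ and $\lambda=b^{-\iota}\ell_\iota(b)$. Since $\iota\to0$, both $\lambda=\ell_{-\iota}(b)$ and $\lambda n/b^2=\ell_\iota(b)$ tend to infinity.

*Step 1. The case $\gamma b\to0$.* On $\{N\le Rb\}$, (15) gives $\mathcal DV_{\kappa_n}\le|k_n|\le C\sqrt N$, where $C$ does not depend on $R$ for large $n$. Optional stopping and Lemma 4 give

$$
\Pr\big(\max_tN_t>Rb\big)\le Cn/V_{\kappa_n}(Rb)\le C/R
$$

for large $R$. We may therefore work on $\{N\le Rb\}$.

Define $f$ by $f(1)=0$ and

$$
f'(x)=x\ell_\iota(x)-\lambda\kappa_n\ell_{\kappa_n}(x)=x\ell_\iota(x/b)+\lambda .
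$$

The second expression shows that $|f'(x)|\le Cb(1+x/b)^2$. Apply Lemma 2 to the primitive of $x\ell_\iota(x)$, and use the definition of $k_n$ for the other term. This gives

$$
\mathcal Df=\frac v2N-\lambda\kappa_nk_n-\gamma Nf'(N)+O(\sqrt N).
$$

Sum this identity over time. Lemma 4 and (16) give $\sum k_n(M_t)=\chi n+o_p(n)$ and $\sum\sqrt{N_t}=O_p(n)$. The terms with $\gamma$ contribute $O(\gamma bA)=o(A)$, and the boundary terms are $O_p(b^2)$. The martingale has predictable variation $O(b^2A)$. Applying Lemma 3(i) to it after division by $b^2$, we get

$$
\frac v2A\,(1+o(1))=\chi\lambda n\,(1+o_p(1))+O_p\big(b^2(1+A/b^2)^{2/3}\big).
$$

Since $b^2=o(\lambda n)$, we may take $\bar A_n=2\chi\lambda n/v$.

*Step 2. The case $\liminf\gamma b>0$.* Choose a horizon $n'\le n$ whose scale $b'$ satisfies $\gamma b'\to0$, but so slowly that $(\gamma b')^2\ell_\iota(b')\to\infty$. Step 1 applies at horizon $n'$ and gives $\gamma^2\sum_{t\le n'}N_t\to\infty$. Lemma 6 completes the proof. ∎

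In the Bessel case, set $\bar A_n=b_n^2$. In every case, $A/\bar A_n$ and $\bar A_n/A$ are then tight. It follows that $\bar A_n=O(n^2)$ and $S=O_p(\sqrt A)$.

### B.4 Interaction between the intercept and persistence

**Lemma 8.** *Along a subsequence, one of the following holds, with limits in probability.*

- *(E) $\phi_0<1$ or $\kappa_0>1$.*
- *(O) $\phi_0=1$, $A/n\to\infty$ and $LA/n^2\to\infty$.*
- *(C) $\phi_0=1$, the case is Gaussian, $A/n\to\infty$, $L=o_p(n)$ and $\sum N_t^{-2}=o_p(L)$. Moreover, $L/\bar L_n\to1$ for some constants $\bar L_n$, and $n/(\bar L_n\bar A_n)^{1/2}\to r_0<1$.*

*If $\phi_0=1$ and $\kappa_0=0$, then $n^q=O_p(L)$ for every $q<1$.*

The letters stand for ergodic, orthogonal and correlated.

*Proof.* Suppose (E) fails. Then $A/n\to\infty$ by Lemma 4.

*Step 1. The case $\kappa_0>-1$.* Take $0<q<\min(1,1+\kappa_0)$. Lemma 2 with $f(x)=x^q$ gives

$$
\mathcal Df\le C/N-N^{q-1}/C .
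$$

Stop when the partial sum of $1/N_t$ first exceeds $l$. The stopped sum of $N_t^{q-1}$ then has expectation at most $C(1+l)$. On the other hand, Jensen's inequality gives $\sum N_t^{q-1}\ge n(A/n)^{q-1}$.

Put $y_n=n(\bar A_n/n)^{q-1}$, so that $y_n\ge n^q/C$. Markov's inequality with $l=\epsilon y_n$ shows that $y_n=O_p(L)$. Since $y_n\bar A_n/n^2=(\bar A_n/n)^q\to\infty$, this proves (O) and the last assertion.

*Step 2. The case $\kappa_0\le-1$.* Here $b_n\asymp n$. In the Bessel case, $A$ is of order $n^2$ and $L\to\infty$, so (O) holds.

Otherwise $\gamma n\to\infty$. Sum (11). By (12) and Lemma 4, each of $S$, $M_{n+1}$ and $\sum\mathcal E_t$ is $o_p(n)$. Hence we may take $\bar A_n=\omega n/\gamma$. The inequality $LA\ge n^2$ then gives $\gamma n=O_p(L)$. Also $L=o_p(n)$ by Lemma 4.

Fix $0<r\le1$, and apply Lemma 2 to $f(x)=-x^{-r}/r$ with $x=R+m$:

$$
\mathcal Df\ge x^{-1-r}\Big\{\omega-(1+r)\frac v2\Big(1-\frac Rx\Big)-\frac Cx-C\gamma x\Big\}.
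$$

Here $C$ depends on neither $r$ nor $R$. Choose $R$ with $vR/2\ge C+1$. Since $\omega\ge v/2-o(1)$,

$$
\mathcal Df\ge x^{-3}-Crx^{-1}-C\gamma x^{-r}.
$$

Sum over time. The function $f$ is bounded, and the martingale has predictable variation $O(L)$. By Lemma 4, the last terms sum to $o_p(\gamma n)$. Thus $\sum(R+M_t)^{-3}\le(Cr+o_p(1))L$. Since $r$ is arbitrary, the Cauchy–Schwarz inequality gives $\sum N_t^{-2}=o_p(L)$.

Now apply Lemmas 2 and 3(i) to $f=\log$. Uniformly in $t\le n$,

$$
(\omega-v/2)\sum_{s\le t}N_s^{-1}=\gamma t+\log N_{t+1}+o_p(L). \tag{18}
$$

If $\kappa_0=-1$, this gives $\gamma n=o_p(L)$, which is (O).

Let $\kappa_0<-1$. By (12), $\log N_{n+1}\le\log n+O_p(1)$. Conversely, for each $\epsilon>0$, some $t\in[(1-\epsilon)n,n)$ has $N_{t+1}\ge\epsilon n/(2L)$. Use (18) at $n$ for an upper bound on $L$, and at this $t$ for a lower bound. We obtain $L/\bar L_n\to1$, where

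$$
\bar L_n=\frac{\gamma n+\log n}{\omega-v/2}.
$$

Finally, $n^2/(\bar L_n\bar A_n)\le1-v/(2\omega)$, which proves (C). ∎

In all three cases, $n^2/(LA)$ is bounded away from one with high probability. In case (E), this holds because $\pi$ is nondegenerate when $\alpha>0$.

### B.5 Identification and bounds on the filter

Enclose $\Theta$ in a box in the coordinates $(\omega,\phi,\beta)$, with $|\beta|\le\rho$. For $\theta=\theta_n+d$ in this box, let $M_t(\theta)=s_c(\eta_t(\theta))$ be the filter started at the true $M_0$. Put $\delta_t(\theta)=M_t(\theta)-M_t$ and

$$
e_t=(1,U_t,M_t)^\top,\qquad (w_t^\omega,w_t^\alpha,w_t^\phi)=(1,\sqrt{N_t},N_t).
$$

Subtracting the two recursions gives

$$
\eta_{t+1}(\theta)-\eta_{t+1}=d^\top e_t+\beta(\theta)\,\delta_t(\theta). \tag{19}
$$

**Lemma 9.** *Put $H_t(\theta)=(\sqrt{M_t(\theta)}-\sqrt{M_t})^2$. With high probability, $\sum H_t(\theta)\ge|\Lambda d|^2/C$ for all $\theta\in\Theta$.*

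*Proof.* For small $m_*>0$ and large $R$, let

$$
\mathcal T=\{1\le t<n:\ M_t\ge m_*,\ |U_t|\le R\sqrt{N_t}\}.
$$

*Step 1. Reduction to a quadratic form.* For $t\in\mathcal T$, we have $M_t\asymp M_{t+1}\asymp N_t$. We claim that

$$
(d^\top e_t)^2/N_t\le C(H_t+H_{t+1}).
$$

If $H_s\ge M_s/4$ for $s=t$ or $s=t+1$, this follows from $|d^\top e_t|\le CN_t$. Otherwise $M_s(\theta)\asymp N_t$ at both times. The inverse of $s_c$ is Lipschitz in this range, so the claim follows from (19).

*Step 2. Conditional expectations.* On $\{M_t\ge m_*\}$, the variable $U_t/\sqrt{N_t}$ is conditionally centered. Its conditional variance is bounded below, and its fourth moment is bounded above. For large $R$, the conditional expectation of $\mathbf 1_{\{t\in\mathcal T\}}(d^\top e_t)^2/N_t$ is therefore at least

$$
C^{-1}\mathbf 1_{\{M_t\ge m_*\}}\big\{(d_\omega+d_\phi M_t)^2/N_t+d_\alpha^2\big\}. \tag{20}
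$$

The $(i,j)$ entry of the martingale remainder has predictable variation at most $C\sum(w_t^iw_t^j/N_t)^2$. By (14), this is at most $C(\Lambda_i\Lambda_j)^{7/4}$ with high probability. By Lemma 3(i), the entry is $o_p(\Lambda_i\Lambda_j)$.

*Step 3. Summing (20).* In case (E), Lemma 4 gives the required lower bound, once $m_*$ is so small that $\pi$ is nondegenerate on $(m_*,\infty)$.

In the other cases, $n=o_p(A)$. Without the indicator, the sum of (20) is at least $|\Lambda d|^2/C$, because $n^2/(LA)$ is bounded away from one. For small $m_*$, each state below $m_*$ is followed by a state in $[m_*,1/m_*]$ with conditional probability at least $1/2$. By Lemma 3(i), the number of omitted times is at most three times the number of visits to this interval, plus $O_p(1)$.

The omitted terms are thus bounded by $C$ times the retained terms, plus $o_p(|\Lambda d|^2)$. The single term $t=n$ is negligible by (14). ∎

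Put $l_t(\theta)=\log M_t(\theta)$ and $g_t(\theta)=\partial_\theta l_t(\theta)$. Without an argument, these are evaluated at $\theta_n$. Write $\theta^\circ=\theta_n+(d_\omega,0,0)$, and $\|f\|^2=\sum N_tf_t^2$ for a sequence $(f_t)$. We use the elementary relations

$$
s_c'=1-e^{-s_c/c},\qquad |s_c^{(j+1)}|\le C_je^{-s_c/c},\qquad |(\log s_c)^{(j)}|\le C_j(1+s_c)^{-j}\quad(j\ge1).
$$

**Lemma 10.**

*(i) At the true parameter,*

$$
|g_t^\omega|\le C/N_t,\qquad |g_t^\alpha|+\big|g_t^\phi-(1-\beta)^{-1}\big|\le W_t/\sqrt{N_t}.
$$

*(ii) For $j=1,2,3$, we have $|\partial_\omega^jl_t(\theta^\circ)|\le C/N_t$. For $j=1,2$,*

$$
\sup_{d_\omega}\Big|\sum U_t\,\partial_\omega^jl_t(\theta^\circ)\Big|=o_p(L).
$$

*(iii) The following hold uniformly on any random set of parameters on which $|\Lambda d|\prec1$. With high probability, $M_t(\theta)\asymp M_t$, $|g_t^\omega(\theta)|\le C/N_t$, and*

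$$
|\delta_t(\theta)|/M_t\le C|d_\omega|/N_t+\xi_n,\qquad\text{where }\xi_n\prec n^{-1/2}.
$$

*Moreover, $\sum|g_t^\phi(\theta)-g_t^\phi|\prec\sqrt n$, and*

$$
\|g^i(\theta)-g^i\|\prec\frac{\Lambda_i}{\sqrt n}\quad(i=\alpha,\phi),\qquad
\|g^\omega(\theta)-g^\omega(\theta^\circ)\|\prec\frac{\Lambda_\omega}{\sqrt n}. \tag{21}
$$

*Proof.* (i) Put $D_t=M_tg_t$ and $q_t=1-e^{-M_t/c}$. Then $D_0=0$ and

$$
D_{t+1}=q_{t+1}(e_t+\beta D_t),\qquad q_t/M_t=N_t^{-1}+O(N_t^{-2}). \tag{22}
$$

Iterate this recursion and apply (13). The missing tail of the geometric series is controlled by $\rho^tN_t\le W_t$.

(ii) The derivatives of $\eta_t(\theta^\circ)$ in $\omega$ are bounded by constants, and so is $\eta_t(\theta^\circ)-\eta_t$. This gives the first bound. For the second, regard the sum as a martingale in the Sobolev space $H^1$ of the interval of values of $d_\omega$. Its predictable variation is $O(L)$. Apply Lemma 3(i) and the Sobolev embedding.

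(iii) By (19) and (13),

$$
|\delta_t(\theta)|\le|\eta_t(\theta)-\eta_t|\le C|d_\omega|+W_t\big(|d_\alpha|\sqrt{N_t}+|d_\phi|N_t\big). \tag{23}
$$

Here $d_\alpha\prec n^{-1/2}$ and $d_\phi\prec A^{-1/2}$. This gives the bounds on $M_t(\theta)$, $g_t^\omega(\theta)$ and $\delta_t(\theta)/M_t$. It also gives $\delta_t(\theta)\prec\sqrt{N_t}$.

With all terms evaluated at $\theta$, the derivative recursions are

$$
\partial\eta_{t+1}=(1,\ U_t-\delta_t,\ M_t(\theta))^\top+\beta s_c'\,\partial\eta_t,
$$

$$
\partial_i\partial_j\eta_{t+1}=\beta_i\,\partial_jM_t+\beta_j\,\partial_iM_t+\beta\big(s_c''\,\partial_i\eta_t\,\partial_j\eta_t+s_c'\,\partial_i\partial_j\eta_t\big),
$$

where $(\beta_\omega,\beta_\alpha,\beta_\phi)=(0,-1,1)$. The first recursion gives $\partial_i\eta_t\prec w_t^i$, so the term containing $s_c''$ is $\prec1$. The second recursion and the chain rule then give

$$
\partial_\omega\partial_jl_t\prec N_t^{-1}\ \text{ for all }j,\qquad
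\partial_\alpha^2l_t\prec N_t^{-1/2},\qquad
\partial_\alpha\partial_\phi l_t,\ \partial_\phi^2l_t\prec1 .
$$

Thus $\|\partial_i\partial_jl\|\prec\Lambda_i\Lambda_j/\sqrt n$ unless $i=j=\omega$. Integration along line segments gives the remaining assertions. ∎

### B.6 Proof of Theorem 3

Put

$$
Q(\theta)=\sum\{X_tl_t(\theta)-M_t(\theta)\},\qquad Z=\sum g_tU_t,\qquad I=\sum M_tg_tg_t^\top .
$$

Let $\mathcal I=\Lambda^{-1}I\Lambda^{-1}$. Lemma 10(i) gives $\|g^i\|=O_p(\Lambda_i)$, hence $\mathcal I=O_p(1)$, and

$$
Z^\alpha=O_p(\sqrt n),\qquad Z^\phi=\frac S{1-\beta}+O_p(\sqrt n)=O_p(\sqrt A). \tag{24}
$$

Letting $d\to0$ in Lemma 9 shows that $\mathcal I^{-1}=O_p(1)$.

*Step 1. Initialization.* Changing the initial value of the filter changes $\eta_t(\theta)$ by $O(\rho^t)$. It changes the gradient of $\eta_t(\theta)$ by $O(\rho^tt^2(1+\max_{s<t}X_s))$.

By (12), the criterion, its gradient, $\widehat I_n$ and the sums defining $\widehat\sigma_n^2$ therefore change by $O_p(1)$, uniformly in $\theta$. Every entry of $\Lambda$ diverges, so we may work with $M_t(\theta)$. We then have $Q(\widehat\theta_n)\ge Q(\theta_n)-O_p(1)$. Also $\partial Q(\widehat\theta_n)=O_p(1)$ whenever $\widehat\theta_n$ is interior.

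*Step 2. A preliminary rate.* We use a Hellinger basic inequality, in the spirit of van de Geer (2000). Put $u_t=l_t(\theta)-l_t$ and $\bar u_t=\max(u_t,-2)$. Since $X_t\ge0$,

$$
\begin{aligned}
Q(\theta)-Q(\theta_n)&\le\sum U_t\bar u_t-\sum M_t(e^{u_t}-1-\bar u_t)\\
&\le\sum U_t\bar u_t-C^{-1}\sum\{M_t\bar u_t^2+H_t(\theta)\}.
\end{aligned}
$$

We have $\bar u_t\prec1$, because $M_t(\theta)\prec n$ and $\eta_t\ge-W_t$. Lemma 3(ii) gives

$$
\sum U_t\bar u_t\prec1+\Big(\sum M_t\bar u_t^2\Big)^{1/2}.
$$

Hence $\sum H_t(\widehat\theta_n)\prec1$. From now on, $d=\widehat\theta_n-\theta_n$. By Lemma 9,

$$
|\Lambda d|\prec1. \tag{25}
$$

*Step 3. Consistency.* Bound (25) gives consistency for $\alpha$ and $\phi$. It does not suffice for $\omega$, because $L$ can be of order $\log n$.

Integrate the gradient of $l_t$ from $\theta_n$ to $\theta^\circ$, and then from $\theta^\circ$ to $\widehat\theta_n$. Lemma 10(ii), (21) and Lemma 3(ii) give

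$$
\sum U_tu_t=o_p(L)+d_\alpha Z^\alpha+d_\phi Z^\phi+o_p(1).
$$

Also $M_t(e^{u_t}-1-u_t)\ge H_t$. Lemma 9 and (24) now yield

$$
|\Lambda d|^2\le o_p(L)+O_p(1+|\Lambda d|).
$$

Since $L\to\infty$, it follows that $d_\omega\to0$ in probability. In particular, $\widehat\theta_n$ is interior with high probability.

By (23) and (25), $\sum\delta_t(\widehat\theta_n)^2/N_t\prec1$. With (14), this shows that $\sum\delta_t^2$ and $\sum|\delta_t|$ are $o_p(A)$. The martingale $\sum(U_t^2-\sigma^2M_t)$ has predictable variation $\prec A^{5/3}$, so it is also $o_p(A)$. Finally, $A=O_p(\sum M_t)$ by Lemma 4. Hence $\widehat\sigma_n^2\to\sigma^2$ in probability.

*Step 4. The score equation.* Put $\widehat g_t=g_t(\widehat\theta_n)$ and

$$
\bar g_t=\int_0^1\frac{M_t(\theta_n+rd)}{M_t}\,g_t(\theta_n+rd)\,dr,\qquad J=\sum M_t\widehat g_t\bar g_t^\top .
$$

Since $\delta_t(\widehat\theta_n)=M_t\bar g_t^\top d$, the first-order condition reads

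$$
Jd=\sum\widehat g_tU_t+O_p(1).
$$

By Lemma 10, both $\|\widehat g^i-g^i\|$ and $\|\bar g^i-g^i\|$ are $\prec\Lambda_i/\sqrt n$ for $i=\alpha,\phi$. For $i=\omega$, both are $o_p(\sqrt L)$. Therefore

$$
\Lambda^{-1}J\Lambda^{-1}=\mathcal I+o_p(1),\qquad \Lambda^{-1}\widehat I_n\Lambda^{-1}=\mathcal I+o_p(1). \tag{26}
$$

By Lemmas 3(ii) and 10, $\sum\widehat g_t^iU_t=Z^i+o_p(\Lambda_i)$, with an additional term $d_\omega\,o_p(L)$ when $i=\omega$. Moving that term to the left gives

$$
(\mathcal I+o_p(1))\,\Lambda d=\Lambda^{-1}Z+o_p(1). \tag{27}
$$

We also need one cross term. By (22), $D^\alpha_{t+1}-\beta D^\alpha_t=U_t+O(W_t)$. Summation gives $\sum D_t^\alpha=O_p(n+\sqrt A)=O_p(n)$. With Lemma 10(i), this yields

$$
I_{\phi\alpha}=O_p(n). \tag{28}
$$

*Step 5. Case (O).* Here $1-\beta=\alpha+o(1)$, so $I_{\phi\phi}=(1+o_p(1))A/\alpha^2$. Lemma 10 gives

$$
|I_{\phi\omega}|+|J_{\phi\omega}|\le C\sum(|g_t^\phi|+|\widehat g_t^\phi|)=O_p(n).
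$$

Together with (28), this shows that the off-diagonal entries in the last row of $\mathcal I$ tend to zero. By (26),

$$
\mathrm{se}_n=(1+o_p(1))\sqrt{v/A}. \tag{29}
$$

Next, $J_{\phi\alpha}-I_{\phi\alpha}\prec\sqrt A$ and $d_\alpha\prec n^{-1/2}$. The last row of the score equation becomes

$$
(1+o_p(1))\frac{A\,d_\phi}{\alpha^2}=\frac S\alpha+o_p(\sqrt A)+O_p(n)(|d_\omega|+|d_\alpha|).
$$

By (27), (24) and $L\le n$,

$$
|d_\omega|+|d_\alpha|=O_p\big(L^{-1/2}+|Z^\omega|/L\big).
$$

Put $x_n=n^2/\bar A_n$, so that $L/x_n\to\infty$. The martingale $Z^\omega$ has predictable variation $O(L)$. Lemma 3(i), applied to $Z^\omega/\sqrt{x_n}$ with exponent $2/3$, gives

$$
\sqrt{x_n}\,|Z^\omega|/L=O_p\big((L/x_n)^{-1/3}\big)=o_p(1).
$$

Thus $n(|d_\omega|+|d_\alpha|)=o_p(\sqrt A)$, and

$$
T_n(\phi_n)=\frac S{\sigma\sqrt A}+o_p(1).
$$

In the Bessel case, the theorem follows from (17) and (29). In the Gaussian case, it follows from Lemma 7 and the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). The conditional Lyapunov condition holds because $\sum N_t^2=o_p(A^2)$ by (14).

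*Step 6. Case (C).* Iterating (22) gives

$$
\big\|g^\omega-\{(1-\beta)N\}^{-1}\big\|^2\le C\Big(1+\sum N_t^{-2}\Big)=o_p(L).
$$

The same recursion gives

$$
D^\alpha_{t+1}/N_{t+1}-\beta D_t^\alpha/N_t=U_t/N_t+O(W_t/N_t).
$$

Here $\sum U_t/N_t=O_p(\sqrt L)$, and

$$
\sum W_t/N_t\le\Big(\sum W_t^2\sum N_t^{-2}\Big)^{1/2}=o_p(\sqrt{nL}).
$$

Hence $\mathcal I_{\alpha\omega}\to0$. Also $\mathcal I_{\alpha\phi}\to0$ by (28). The $(\omega,\phi)$ block of $\mathcal I$ converges to the nonsingular matrix

$$
\Sigma=\alpha_0^{-2}\begin{pmatrix}1&r_0\\r_0&1\end{pmatrix}.
$$

The conditional fourth moments of the terms of $Z^\omega$ sum to $O(L)$. By (24), the Lyapunov bound for $S$ in Step 5 handles $Z^\phi$. The martingale central limit theorem gives

$$
\big(Z^\omega/\bar L_n^{1/2},\ Z^\phi/\bar A_n^{1/2}\big)\Rightarrow N(0,\sigma^2\Sigma).
$$

Equations (26) and (27) yield $T_n(\phi_n)\Rightarrow N(0,1)$.

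*Step 7. Case (E).* By Lemma 4, $\Lambda/\sqrt n$ has a deterministic nonsingular limit. We show that $I/n$ also has a deterministic limit.

Truncate (22) after $k$ lags. By (13), this changes $I/n$ by $O_p(r^k)$ for some $r<1$. Each truncated summand is a continuous function of $(\theta_n,M_{t-k},X_{t-k},\dots,X_{t-1})$, bounded by $CN_t+W_t$. Lemma 4 with $q>1$ allows us to replace it by a bounded continuous function.

For such a function, the deviations from its conditional mean given the past at $M_{t-k}$ are uncorrelated beyond lag $k$. The conditional mean converges locally uniformly as a function of $M_{t-k}$. Lemma 4 therefore gives convergence of the average to a constant. Letting $k\to\infty$, we obtain $I/n\to I_0$ in probability. The matrix $I_0$ is positive definite because $\mathcal I^{-1}=O_p(1)$.

The conditional fourth moments of the score terms have sum $\prec A^{5/3}$, which is $o_p(n^2)$. Hence $Z/\sqrt n\Rightarrow N(0,\sigma^2I_0)$. Equations (26) and (27) complete the proof. ∎

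### B.7 Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Choose a sequence in $\mathcal P$ along which the left side of (2) is attained, and pass to a subsequence covered by Theorem 3. By Theorem 1, the limit law has density at most $2\Phi'$. The portmanteau theorem gives (2), and the coverage bound follows.

At a fixed parameter with $\phi=1$ and $\omega=0$, Theorems 2 and 3 give $\Pr\{T_n(1)\le z\}\to2\Phi(z)$ for $z\le0$. ∎

*Proof of Theorem 5.* We first show that $\kappa\mapsto F_\kappa$ is continuous in the supremum norm. Let $\kappa_j\to\kappa$, and take a convergent sequence of unit-root parameters with these values, enlarging $\Theta$ if necessary. By Theorem 3, we can choose $n_j\uparrow\infty$ such that the distribution function of $T_{n_j}(1)$ at the $j$th parameter is uniformly within $1/j$ of $F_{\kappa_j}$. Applying Theorem 3 to this diagonal sequence gives $F_{\kappa_j}\to F_\kappa$. The convergence is uniform because $F_\kappa$ is continuous.

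Along any sequence in Theorem 3, $\widehat\kappa_n\to\kappa_0$ in probability. Hence

$$
p_n=F_{\kappa_0}(T_n(1))+o_p(1).
$$

If $\phi_n=1$, the limit is uniform on $(0,1)$. The subsequence argument used for Theorem 4 gives part 1.

For part 2, write $T_n(1)=T_n(\phi_n)-\gamma_n/\mathrm{se}_n$. The joint limit in Theorem 3 settles the Bessel case. If $h=\infty$ or $\phi_0<1$, the proof of Lemma 7 gives $\gamma^2A\to\infty$. Since $\mathrm{se}_n=O_p(A^{-1/2})$ by (26), we get $T_n(1)\to-\infty$.

For part 3, first take a sequence with $\phi_n=1$ and $\omega_n\ge0$. Then $T_n(1)$ is tight. If $\omega_0>0$, consistency excludes the event $\widehat\omega_n<-n^{-1/4}$ with high probability. If $\omega_0=0$, Lemma 8 and (25) give $\widehat\omega_n-\omega_n\prec n^{-1/2}$, which excludes it as well.

At a fixed parameter with $\phi<1$, $T_n(1)$ diverges to $-\infty$ at rate $\sqrt n$. At a fixed parameter with $\phi=1$ and $\omega<0$, the conclusion follows from the consistency of $\widehat\omega_n$. ∎
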